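\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\def\XX{\mathbb{X}}
\def\YY{\mathbb{Y}}
\def\VV{\mathbb{V}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ve{\varepsilon}
\def\lm{\lambda}
\def\la{\langle}
\def\ra{\rangle}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\argmin}{argmin}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{\bf Convex regularizers with exact recovery and\\ optimal global Lipschitz stability}
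\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.5in}

{\small \noindent {\bf Abstract.} We construct explicit norms that can replace the $\ell_1$ norm, the $\ell_1/\ell_2$ norm, and the nuclear norm in regularized least-squares problems. They recover all signals of a given sparsity or rank under the same null space property, and their solution mappings are single-valued and globally Lipschitz continuous in the data and the tuning parameter. For well-conditioned restricted isometries the modulus is an absolute constant, whereas the classical norms admit no bound at all. Under the null space property alone the modulus contains the square root of a logarithm, and we prove that no convex regularizer chosen independently of the operator can avoid this factor.}

\section{Introduction}

A sparse or low-rank signal $x_0\in\XX$ is usually estimated from measurements $b\approx\Phi x_0$ by minimizing a least-squares loss plus a convex regularizer $g:\XX\to\R$. Here $\Phi:\XX\to\YY$ is a surjective linear operator between Euclidean spaces. The estimator is the solution mapping
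\begin{equation}\label{S}
S(b,\mu):=\argmin\Big\{\frac1{2\mu}\|\Phi x-b\|^2+g(x)\,\Big|\;x\in\XX\Big\}\quad\mbox{for }\mu>0,
\end{equation}
completed by $S(b,0):=\argmin\{g(x)|\;\Phi x=b\}$. Two properties are wanted. The mapping should be {\em exact}, that is, $S(\Phi x_0,0)=x_0$ for all structured signals $x_0$. It should also be {\em stable}, that is, Lipschitz continuous with a modulus that does not grow with the dimension. The standard regularizers have the form $\|Kx\|_*$, the nuclear norm of a linear image of $x$. They include the $\ell_1$ norm, the $\ell_1/\ell_2$ norm, the nuclear norm itself, and the total variation.

Local stability of $S$ is now well understood. Berk, Brugiapaglia, and Hoheisel \cite{BBH23,BBH24} gave sufficient conditions and local moduli for the Lasso and the square-root Lasso. Nghia \cite[Theorems~3.13 and~4.7]{N25} proved that, for the $\ell_1/\ell_2$ norm and the nuclear norm, $S$ is Lipschitz continuous around a point with $\mu>0$ as soon as it is single-valued there. This was extended to regularizers with $\mathcal C^2$-cone reducible conjugates in \cite{CHNS24}; see \cite{SHN26,YYZ26} for recent developments. Compressed sensing provides estimates of another kind. Under a robust null space property one has $\|S(b,0)-x_0\|\le C\|\Phi^\dagger(b-\Phi x_0)\|$ for structured $x_0$; see, e.g., \cite{FR13,KKRT16} for such bounds and \cite{NPVV26} for related calmness results. These estimates compare arbitrary data with noiseless data, and they do not control the ratio $\|S(b,0)-S(b',0)\|/\|b-b'\|$ for two noisy observations.

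Neither theory gives a global modulus, and in fact there is none. There are almost perfect restricted isometries for which the group Lasso has a unique solution for all data, so that \cite{N25} applies everywhere, but the global modulus is infinite (Example~\ref{Median}). On the other hand, Cohen, DeVore, Petrova, and Wojtaszczyk \cite{CDPW22} obtained exact Lipschitz decoders for restricted isometries from a Lipschitz extension theorem. Such a decoder depends on $\Phi$ and does not come with a convex program. It is therefore natural to ask whether the instability belongs to convex regularization itself or only to the classical norms.

We show that it belongs to the norms. Our regularizer is
\begin{equation}\label{g}
g(x):=\inf_{z,\,V,\,t>0}\left\{\|Kz\|_*+\ve\max\big\{\|Kz\|_*,\|Kz\|_{(r)}+t\big\}+\ve^2\|Kz-V\|_*+\frac{\ve^3r^{2/q}\|V\|_p^2+\Lambda^2\|x-z\|^2}{2t}\right\},
\end{equation}
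where $\|\cdot\|_{(r)}$ is the Ky Fan norm, $\|\cdot\|_p$ is the Schatten norm, $1/p+1/q=1$, and $r$ is the target rank. The design comes from the criterion in \cite{N25}, which traces instability to the faces of the norm whose span meets $\Ker\Phi$. The nuclear norm has faces of every rank, and a compressive operator cannot be well conditioned on all of them. In \eqref{g}, the last two terms split a point into a matrix $Kz-V$ and a remainder $(V,x-z)$ of size about $t$, and they provide curvature in the profile $(V,x-z)/t$. The second term keeps $t$ above the tail $\|Kz\|_*-\|Kz\|_{(r)}$. This forces $Kz-V$ to have rank barely larger than $r$, whatever the data are. The proof then slides two solutions along their faces, as is done qualitatively in \cite{N25}, until one of them becomes a low-rank matrix. At that point the null space property applies.

The separate ingredients of \eqref{g} are known. Joint minimization over a scale goes back to Huber and appears in \cite{BCW11,O07}. The description of low rank by the equation $\|Z\|_*=\|Z\|_{(r)}$ is used in nonconvex optimization \cite{GTT18}. The curvature of Schatten norms is due to Ball, Carlen, and Lieb \cite{BCL94}.

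{\bf Our contributions.} Theorem~\ref{Main} treats every operator with the null space property of order $r$. With suitable parameters in \eqref{g}, the mapping $S$ is exact, single-valued, and globally Lipschitz continuous on $\YY\times\R_+$. The modulus is explicit in the constants of the null space property. For the $\ell_1$ norm and the nuclear norm, this property is equivalent to exactness, so global stability costs no additional measurements. The theorem allows any linear map $K$ and thus covers analysis priors.

For restricted isometries with bounded condition number, Theorem~\ref{RIP} bounds the modulus by an absolute constant. In particular, this holds for Gaussian operators with $m\gtrsim r\log(en/r)$ measurements of a sparse vector or $m\gtrsim r(n_1+n_2)$ measurements of a low-rank matrix. To our knowledge, no convex regularizer with this property was known, even for sparse vectors.

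Finally, we determine the best order of the modulus. If $\lm$ is the robustness constant in the null space property, then for the counterparts of the three classical norms Theorem~\ref{Main} gives the order $\lm\sqrt{\log\lm}$. A Lipschitz extension built for one operator achieves the order $\lm$. Theorem~\ref{Lower} shows that the order $\lm\sqrt{\log\lm}$ is unavoidable for {\em every} convex function that is to serve all such operators.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm and $\Phi^\dagger$ is the pseudoinverse, so that $\|\Phi^\dagger\Phi w\|=\dist(w;\Ker\Phi)$. The singular values of a matrix $Z$ are $\sigma_1(Z)\ge\sigma_2(Z)\ge\ldots$, continued by zeros. We write
\[
\|Z\|_*=\sum_i\sigma_i(Z),\qquad\|Z\|_{(k)}=\sum_{i\le k}\sigma_i(Z),\qquad\|Z\|_p=\Big(\sum_i\sigma_i(Z)^p\Big)^{1/p}.
\]
Standard facts about proximal mappings and Moreau envelopes can be found in \cite{RW98}.

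We fix a linear map $K:\XX\to\R^{n_1\times n_2}$, denote by $n$ the largest rank of $Kx$, and fix an integer $1\le r\le n$. The mapping $S$ is called {\em exact} if $S(\Phi x_0,0)=\{x_0\}$ whenever $\rank Kx_0\le r$. We speak of the {\em block model} when $\XX$ is a product of matrix spaces and $Kx$ is the block diagonal matrix formed from the components of $x$. Scalar blocks give the $\ell_1$ norm, column blocks give the $\ell_1/\ell_2$ norm, and a single block gives the nuclear norm. A general $K$ gives, for instance, any sum $\sum_i\|D_ix\|$, such as the isotropic total variation.

\begin{Lemma}[Matrix inequalities]\label{Mat} The following hold.
\begin{itemize}
\item[{\bf (i)}] If $\rank A\le k$, then $\|A+D\|_*\ge\|A\|_*+\|D\|_*-2\|D\|_{(k)}$.
\item[{\bf (ii)}] If $1<p\le2$ and $t,t'>0$, then
\[
\frac{\|A\|_p^2}{t}+\frac{\|A'\|_p^2}{t'}-\frac{\|A+A'\|_p^2}{t+t'}\ge(p-1)\frac{tt'}{t+t'}\Big\|\frac At-\frac{A'}{t'}\Big\|_p^2.
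\]
\item[{\bf (iii)}] If $A=A_1+A_2+\ldots$ is obtained by cutting a singular value decomposition into consecutive groups of $\ell$ terms, then $\sum_{i\ge2}\|A_i\|_2\le\|A\|_*/\sqrt\ell$.
\end{itemize}
\end{Lemma}
\begin{proof}
Part (i) follows from Mirsky's inequality $\|A+D\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(D)|$ \cite{B97}; this use of it is from \cite{OH10}. For (ii), \cite[Theorem~1]{BCL94} gives $\|A+B\|_p^2+\|A-B\|_p^2\ge2\|A\|_p^2+2(p-1)\|B\|_p^2$. Hence $s\mapsto\|A+sB\|_p^2-(p-1)s^2\|B\|_p^2$ is convex for all $A,B$. Apply this on the segment from $A/t$ to $A'/t'$ with weights $t/(t+t')$ and $t'/(t+t')$. Part (iii) follows from $\|A_{i+1}\|_2\le\|A_i\|_*/\sqrt\ell$.
\end{proof}

\begin{Definition}[Null space property]\label{DefNSP} Let $\theta\in(0,1]$ and $\lm\ge1$. The operator $\Phi$ satisfies ${\rm NSP}(r,\theta,\lm)$ if
\begin{equation}\label{NSP}
\theta\max\big\{\|Kw\|_*,\sqrt r\|w\|\big\}\le\|Kw\|_*-2\|Kw\|_{(r)}+\lm\sqrt r\,\dist(w;\Ker\Phi)\quad\mbox{for all }w\in\XX.
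\end{equation}
\end{Definition}

By compactness of the unit sphere, \eqref{NSP} holds for some $\theta$ and $\lm$ if and only if $\|Kw\|_*>2\|Kw\|_{(r)}$ for all nonzero $w\in\Ker\Phi$. This is the classical null space property. It is necessary and sufficient for the exactness of $\ell_1$ minimization and of nuclear norm minimization \cite[Chapter~4]{FR13}. In the block model we have $\|Kw\|_{(r)}\le\sqrt r\|w\|$. Hence ${\rm NSP}(r,\frac12,\lm)$ follows there from
\begin{equation}\label{Suff}
\sqrt r\|w\|\le\tfrac15\|Kw\|_*+\tfrac25\lm\sqrt r\,\dist(w;\Ker\Phi)\quad\mbox{for all }w\in\XX.
\end{equation}

The next lemma reduces the study of $S$ to the case $\mu=0$.

\begin{Lemma}[Reduction to the constrained problem]\label{Red} Let $g$ be a seminorm with $g\le c\|\cdot\|$. Set $v(b):=\min\{g(x)|\;\Phi x=b\}$, $P_\mu:=\prox_{\mu v}$, and $P_0:={\rm Id}$. Then $S(b,\mu)=S(P_\mu b,0)\ne\emptyset$ and
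\[
\|P_\mu b-P_{\mu'}b'\|\le\|b-b'\|+c\|\Phi^\dagger\|\,|\mu-\mu'|\quad\mbox{for all }\mu,\mu'\ge0.
\]
\end{Lemma}
\begin{proof}
A seminorm attains its minimum on every affine subspace. The first claim follows by minimizing in \eqref{S} over each fiber of $\Phi$ first. The function $v$ is a seminorm bounded by $c\|\Phi^\dagger\|\,\|\cdot\|$. Write $b=P_\mu b+\mu\xi$ with $\xi\in\partial v(P_\mu b)$. Then $P_\mu b=P_{\mu'}(b+(\mu'-\mu)\xi)$. Since $P_{\mu'}$ is nonexpansive and $\|\xi\|\le c\|\Phi^\dagger\|$, the second claim follows.
\end{proof}

We close this section with two examples for the classical norms. In both, $\Phi$ is the orthogonal projection of $\XX$ onto $\YY=(\Ker\Phi)^\perp$. It satisfies $\|\Phi u\|^2\ge(1-\frac\ell{n-1})\|u\|^2$ whenever $\rank Ku\le\ell$, so it is an almost perfect restricted isometry for large $n$.

\begin{Example}[The $\ell_1$ norm]\label{L1} Let $n\ge3$ be odd, let $0<\delta<1$, and let $\Ker\Phi$ be spanned by $w=(1,\ldots,1,\delta)$. Put
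\[
x^\pm=(1,\ldots,1,-1,\ldots,-1,0)\pm\tfrac12(1,\ldots,1,0),
\]
with equally many entries $1$ and $-1$. At each of these points, the directional derivatives of $\|\cdot\|_1$ along $w$ and $-w$ equal $\delta$. Thus $S(\Phi x^\pm,0)=\{x^\pm\}$. However, $\|x^+-x^-\|=\sqrt{n-1}$ and $\|\Phi(x^+-x^-)\|\le\delta$. The modulus is therefore not bounded in terms of the isometry constants. \hfill$\triangle$
\end{Example}

\begin{Example}[The $\ell_1/\ell_2$ norm and the nuclear norm]\label{Median} Let $\XX=(\R^2)^n$ with $n\ge5$ odd, let $g(x)=\sum_i\|x_i\|$, and let $\Ker\Phi$ consist of the constant tuples. Then $S(\Phi a,0)=(a_i-\bar a)_i$, where $\bar a$ is the geometric median of $a_1,\ldots,a_n$. It is unique because $n$ is odd. By Lemma~\ref{Red} and \cite[Theorem~3.13]{N25}, $S$ is locally Lipschitz continuous on $\YY\times\R_{++}$.

Take the points $(0,\pm\delta)$, $(1,0)$, $(\frac12,\pm\frac{\sqrt3}2)$, and $(n-5)/2$ pairs $(0,\pm1)$. By symmetry, $\bar a=(u_\delta,0)$, and $u_0=0$. The derivative in $u$ of the sum of the distances to $(u,0)$ is
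\[
\frac{2u}{\sqrt{u^2+\delta^2}}-2+cu+O(u^2),\qquad c=n-\tfrac72.
\]
It is negative at $u=(2c)^{-1/3}\delta^{2/3}$ for small $\delta>0$. Hence $u_\delta\ge(2c)^{-1/3}\delta^{2/3}$, and $S(\cdot,0)$ is not Lipschitz continuous.

Nor is $S(\cdot,\mu)$ globally Lipschitz continuous for any $\mu>0$. Otherwise, by homogeneity, it would have the same modulus for all $\mu>0$. This modulus would pass to $\mu=0$ through the identity $S(b,0)=S(b+\mu\xi,\mu)$ for $\xi\in\partial v(b)$. Embedding the kernel and the data as block diagonal matrices shows the same failure for the nuclear norm. \hfill$\triangle$
\end{Example}

\section{Global Lipschitz stability of the regularized problem}

We fix parameters $0<\ve\le\frac18$, $\lm\ge1$, and $q\ge2$, and we put
\[
p:=\frac q{q-1},\qquad\Lambda:=2\lm\sqrt{r/\ve},\qquad\NN(V,w):=\Big(\ve^3r^{2/q}\|V\|_p^2+\Lambda^2\|w\|^2\Big)^{1/2}.
\]
Note that $\NN$ is a norm on $\R^{n_1\times n_2}\times\XX$.

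\begin{Definition}[The stable regularizer]\label{Reg} For $\zeta=(z,w,V,t)\in\XX\times\XX\times\R^{n_1\times n_2}\times\R_+$, let
\begin{equation}\label{F}
F(\zeta):=\|Kz\|_*+\ve\max\big\{\|Kz\|_*,\|Kz\|_{(r)}+t\big\}+\ve^2\|Kz-V\|_*+\frac{\NN(V,w)^2}{2t}.
\end{equation}
For $t=0$ the last term is $0$ if $(V,w)=0$ and $+\infty$ otherwise. The {\em stable regularizer} is $g(x):=\min\{F(\zeta)|\;z+w=x\}$. An {\em optimal decomposition} of $x$ is a minimizer $\zeta$ that satisfies
\begin{equation}\label{Tail}
\|Kz\|_*-\|Kz\|_{(r)}\le t.
\end{equation}
A quadruple $\zeta$ is {\em admissible} if it satisfies \eqref{Tail} and, with $\Xi:=Kz-V$,
\begin{equation}\label{Adm}
\NN(V,w)\le\sqrt{2\ve}\,t,\qquad\rank\Xi\le\frac r{1-\ve},\qquad\|\Xi+sV\|_*=\|\Xi\|_*+s\|V\|_*\quad\mbox{for all }s\ge0.
\end{equation}
\end{Definition}

This is the function \eqref{g}. It depends only on $K$ and the four numbers $r,\ve,\lm,q$. For integer $q$, every term of \eqref{F} is semidefinite representable \cite{BN01}, so \eqref{S} is a semidefinite program. In the rest of this section, $g$ is the stable regularizer.

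\begin{Lemma}[Structure of optimal decompositions]\label{Str} The function $g$ is a seminorm with $g\le\lm\sqrt{8r}\|\cdot\|$, and it is a norm if $K$ is injective. Every $x$ has an optimal decomposition. Each optimal decomposition is admissible and satisfies $\rank V\le\rank Kz$. If $t>0$, then $\partial g(x)=\{\Lambda^2w/t\}$.
\end{Lemma}
\begin{proof}
The function $F$ is l.s.c., convex, positively homogeneous, and even in $(z,w,V)$. On its sublevel sets $t$ is bounded, and hence so are $V$ and $w$. Thus the minimum defining $g$ is attained and $g$ is a seminorm. If $g(x)=0$, then $t=0$, $w=0$, and $Kx=0$. Minimizing $F(0,x,0,t)$ over $t$ gives $g(x)\le\sqrt{2\ve}\Lambda\|x\|=\lm\sqrt{8r}\|x\|$.

If a minimizer violates \eqref{Tail}, we increase $t$ until equality holds. This leaves the second term of $F$ unchanged and does not increase the last one. So an optimal decomposition $\zeta$ exists. If $t=0$, then $(V,w)=0$ and $\rank Kz\le r$, and there is nothing more to prove.

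Let $t>0$. By \eqref{Tail}, the right derivative of $F$ in $t$ is $\ve-\NN(V,w)^2/(2t^2)$. It is nonnegative, which is the first condition in \eqref{Adm}. Moreover,
\[
g(x+e)\le F(z,w+e,V,t)=g(x)+\la\Lambda^2w/t,e\ra+O(\|e\|^2),
\]
which identifies $\partial g(x)$.

The matrix $V$ minimizes the strictly convex function $\|Kz-V\|_*+\ve r^{2/q}\|V\|_p^2/(2t)$. If $Kz=0$, then $V=0$. Otherwise, take any singular value decomposition $Kz=\sum_i\sigma_ia_ib_i^T$. For $\upsilon>0$, put $v_i=\min\{\sigma_i,\upsilon\}$ and $V_\upsilon=\sum_iv_ia_ib_i^T$. By continuity we can choose $\upsilon$ such that
\begin{equation}\label{Ups}
\ve r^{2/q}\|V_\upsilon\|_p^{2-p}\upsilon^{p-1}=t.
\end{equation}
The gradient of $\ve r^{2/q}\|\cdot\|_p^2/(2t)$ at $V_\upsilon$ is then $\sum_i(v_i/\upsilon)^{p-1}a_ib_i^T$. This is a subgradient of the nuclear norm at $Kz-V_\upsilon$. Hence $V=V_\upsilon$. This proves the last condition in \eqref{Adm} and the bound on $\rank V$.

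By \eqref{Tail} we have $\|V\|_*\le r\upsilon+t$, and so $\|V\|_p^p\le\upsilon^{p-1}(r\upsilon+t)$. Inserting this into \eqref{Ups} gives
\[
t\le\ve(r\upsilon)^{2/q}(r\upsilon+t)^{1-2/q}\le\ve(r\upsilon+t).
\]
Therefore $\upsilon\rank\Xi\le\|V\|_*\le r\upsilon+t\le r\upsilon/(1-\ve)$, which completes the proof.
\end{proof}

In the block model, the rank of $V$ is controlled by the subgradient. The argument is the usual one for the sparsity of Lasso solutions; see, e.g., \cite{ZH08}.

\begin{Lemma}[Rank of the remainder]\label{Rank} In the block model, let $\zeta$ be an optimal decomposition with $t>0$, and let $y=\Lambda^2w/t$. For every integer $1\le j\le\rank Kz$ there is $u\in\XX$ with
\[
\rank Ku=j,\qquad\|u\|=\sqrt j,\qquad\la y,u\ra\ge j.
\]
Consequently, $\rank V\le8\lm^2r$ for every optimal decomposition.
\end{Lemma}
\begin{proof}
Take a singular value decomposition of $Kz$ block by block, and define $u$ by $Ku=\sum_{i\le j}a_ib_i^T$. For small $s>0$, replace $z$ by $z-su$, $w$ by $w+su$, and $v_i$ by $\min\{v_i,\sigma_i-s\}$ for $i\le j$. The first term of $F$ decreases by $sj$. The second and third terms do not increase. The last term increases by at most $s\la y,u\ra+O(s^2)$. Optimality gives $\la y,u\ra\ge j$. Hence $j\le\|y\|^2\le8\lm^2r$ by Lemma~\ref{Str}. If $t=0$, then $V=0$.
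\end{proof}

The following lemma is the core of the argument. It compares two admissible quadruples after the remainder of the first has been rescaled to the size of the second.

\begin{Lemma}[Comparison of two decompositions]\label{Comp} Suppose that $\Phi$ satisfies ${\rm NSP}(r,\theta,\lm)$ with $\theta\ge8\ve$. Let $\zeta$ and $\zeta'$ be admissible with $t\ge t'$. Set $x=z+w$, $x'=z'+w'$, and
\begin{equation}\label{Ee}
s:=t'/t,\qquad E:=sV-V',\qquad e:=sw-w',\qquad d:=\dist(x-x';\Ker\Phi),
\end{equation}
where $s:=0$ if $t=0$. Then
\begin{equation}\label{Key}
2\ve\sqrt r\|x-x'\|\le F(\zeta)-F(\zeta')+\lm\sqrt r\,(d+2\|e\|)+3\|E\|_*+\sqrt{2\ve}\,\NN(E,e).
\end{equation}
\end{Lemma}
\begin{proof}
Put $D=K(z-z')$, $k=\lfloor r/(1-\ve)\rfloor$, and $\tau=t-t'$. Let $\tilde V=(1-s)V$ and $\tilde w=(1-s)w$. Let $\varrho=\NN(V,w)/t$, with $\varrho=0$ if $t=0$. Then
\begin{equation}\label{Id}
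\Xi+\tilde V=\Xi'+D-E,\qquad z-z'=(x-x')-\tilde w-e,\qquad\NN(\tilde V,\tilde w)=\tau\varrho.
\end{equation}
We estimate the four terms of $F(\zeta)-F(\zeta')$ in turn.

By \eqref{Adm}, \eqref{Id}, and Lemma~\ref{Mat}(i),
\[
\|Kz\|_*-\|Kz'\|_*=\|\Xi+\tilde V\|_*-\|\Xi'\|_*+\|sV\|_*-\|V'\|_*\ge\|D\|_*-2\|D\|_{(k)}-2\|E\|_*.
\]
Since $\|D\|_{(r)}\ge\frac rk\|D\|_{(k)}$, we have $\|D\|_{(k)}\le\|D\|_{(r)}+\ve\|D\|_*$. Apply \eqref{NSP} to $z-z'$ and write $M=\max\{\|D\|_*,\sqrt r\|z-z'\|\}$. This gives
\begin{equation}\label{T1}
\|Kz\|_*-\|Kz'\|_*\ge(\theta-2\ve)M-\lm\sqrt r\,(d+\|e\|+\|\tilde w\|)-2\|E\|_*.
\end{equation}

By \eqref{Tail}, both maxima in the second term equal their second entries. Their contribution is
\begin{equation}\label{T2}
\ve\big(\|Kz\|_{(r)}-\|Kz'\|_{(r)}+\tau\big)\ge\ve\tau-\ve M.
\end{equation}

The matrices $\Xi$ and $\Xi'$ have rank at most $k$, so $\|\Xi\|_*-\|\Xi'\|_*\ge-\|\Xi-\Xi'\|_{(k)}$. H\"older's inequality gives $\|\tilde V\|_{(k)}\le k^{1/q}\|\tilde V\|_p\le(1-\ve)^{-1/2}r^{1/q}\|\tilde V\|_p$. Thus, by \eqref{Id},
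\begin{equation}\label{T3}
\ve^2\big(\|\Xi\|_*-\|\Xi'\|_*\big)\ge-\ve^2M-\ve^2\|E\|_*-\ve^2(1-\ve)^{-1/2}r^{1/q}\|\tilde V\|_p.
\end{equation}

If $t'>0$, the contribution of the last term is
\begin{equation}\label{T4}
\frac{\tau\varrho^2}2+\frac{\NN(sV,sw)^2-\NN(V',w')^2}{2t'}\ge\frac{\tau\varrho^2}2-\frac{\NN(V',w')}{t'}\NN(E,e)\ge\frac{\tau\varrho^2}2-\sqrt{2\ve}\,\NN(E,e).
\end{equation}
If $t'=0$, it equals $\tau\varrho^2/2$, and the same lower bound holds.

The losses involving $\tilde w$ and $\tilde V$ are absorbed by the gains in $\tau$. Indeed, by the Cauchy--Schwarz inequality and $\ve\le\frac18$,
\[
\lm\sqrt r\|\tilde w\|+\frac{\ve^2r^{1/q}\|\tilde V\|_p}{\sqrt{1-\ve}}\le\Big(\frac\ve4+\frac\ve{1-\ve}\Big)^{1/2}\tau\varrho\le\sqrt{\frac{3\ve}2}\,\tau\varrho\le\frac{3\ve\tau}4+\frac{\tau\varrho^2}2.
\]
Adding \eqref{T1}--\eqref{T4} and using $\theta-3\ve-\ve^2\ge4\ve$, we obtain
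\[
4\ve\sqrt r\|z-z'\|+\frac{\ve\tau}4\le F(\zeta)-F(\zeta')+\lm\sqrt r\,(d+\|e\|)+3\|E\|_*+\sqrt{2\ve}\,\NN(E,e).
\]
Finally, $\|\tilde w\|\le\sqrt{2\ve}\,\tau/\Lambda$, so $2\ve\sqrt r\|\tilde w\|\le\sqrt2\ve^2\tau\le\ve\tau/4$. Together with $\|x-x'\|\le\|z-z'\|+\|\tilde w\|+\|e\|$ and $2\ve\le\lm$, this proves \eqref{Key}.
\end{proof}

For two solutions, the curvature of the last term of $F$ bounds $E$ and $e$ by the distance between the data. The scale $t$ cancels in this estimate, which is why the result is global.

\begin{Proposition}[Lipschitz estimate]\label{Est} Suppose that $\Phi$ satisfies ${\rm NSP}(r,\theta,\lm)$ with $\theta\ge8\ve$. Let $R\ge r$ be such that $\rank V\le R$ in every optimal decomposition of every point of $S(\YY,0)$. Then $S$ is single-valued on $\YY\times\R_+$ and exact. Moreover, with $A:=\sqrt{q-1}\,(2R/r)^{1/q}$,
\begin{equation}\label{Est0}
\|S(b,0)-S(b',0)\|\le4\ve^{-3}A\lm\,\|\Phi^\dagger(b-b')\|\quad\mbox{for all }b,b'\in\YY.
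\end{equation}
\end{Proposition}
\begin{proof}
Let $x\in S(b,0)$ and $x'\in S(b',0)$, with optimal decompositions $\zeta$ and $\zeta'$. We may suppose that $t\ge t'$. We use the notation \eqref{Ee}, so that $d=\|\Phi^\dagger(b-b')\|$. The point $x'+\Phi^\dagger(b-b')$ is feasible for $b$. Hence, by Lemma~\ref{Str},
\begin{equation}\label{Val}
F(\zeta)-F(\zeta')=g(x)-g(x')\le\lm\sqrt{8r}\,d.
\end{equation}
We claim that
\begin{equation}\label{Prof}
\|e\|\le2d\qquad\mbox{and}\qquad\ve^3r^{2/q}\|E\|_p^2\le(q-1)\Lambda^2d^2.
\end{equation}
If $t'=0$, then $(E,e)=0$. Let $t'>0$. By optimality and Lemma~\ref{Str}, the subgradients $y=\Lambda^2w/t$ and $y'=\Lambda^2w'/t'$ are orthogonal to $\Ker\Phi$, and $y-y'=\Lambda^2e/t'$. Since $g$ is a seminorm, we have $g(x)=\la y,x\ra$, $g(x')=\la y',x'\ra$, and $g(x+x')\ge\frac12\la y+y',x+x'\ra$. Therefore
\[
g(x)+g(x')-g(x+x')\le\tfrac12\la y-y',x-x'\ra\le\frac{\Lambda^2\|e\|d}{2t'}.
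\]
The left-hand side is at least $F(\zeta)+F(\zeta')-F(\zeta+\zeta')$. The first three terms of $F$ are subadditive. We apply Lemma~\ref{Mat}(ii) to the last term, with exponent $2$ for its Euclidean part. As $t/(t+t')\ge\frac12$ and $p-1=1/(q-1)$, we get
\[
\frac1{4t'}\Big(\frac{\ve^3r^{2/q}\|E\|_p^2}{q-1}+\Lambda^2\|e\|^2\Big)\le\frac{\Lambda^2\|e\|d}{2t'}.
\]
Completing the square gives \eqref{Prof}.

Since $\rank E\le2R$ and $A\ge\sqrt{q-1}\ge1$, it follows that
\[
\|E\|_*\le(2R)^{1/q}\|E\|_p\le2\ve^{-2}A\lm\sqrt r\,d,\qquad\sqrt{2\ve}\,\NN(E,e)\le\sqrt{10\ve}\,A\Lambda d\le7A\lm\sqrt r\,d.
\]
Inserting these bounds and \eqref{Val} into \eqref{Key} yields
\[
2\ve\|x-x'\|\le\big(\sqrt8+5+6\ve^{-2}A+7A\big)\lm d\le8\ve^{-2}A\lm d.
\]
This proves \eqref{Est0}. Taking $b=b'$ shows that $S(\cdot,0)$ is single-valued, and so is $S$ by Lemma~\ref{Red}.

Finally, let $\rank Kx_0\le r$, and let $\zeta$ be an optimal decomposition of $x=S(\Phi x_0,0)$. The quadruple $\zeta'=(x_0,0,0,0)$ is admissible, and $F(\zeta)=g(x)\le g(x_0)\le F(\zeta')$. Lemma~\ref{Comp} applies with $E=0$, $e=0$, and $d=0$. It gives $x=x_0$.
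\end{proof}

We can now state the main result.

\begin{Theorem}[Global Lipschitz stability under the null space property]\label{Main} Let $\theta\in(0,1]$ and $\lm\ge1$. Put $R=\min\{n,8\lm^2r\}$ in the block model and $R=n$ otherwise. Let $g$ be the stable regularizer with $\ve=\theta/8$ and $q=\lceil\log(8R/r)\rceil$, and set
\[
L:=11\ve^{-3}\lm\sqrt{\log(8R/r)}.
\]
For every operator $\Phi$ that satisfies ${\rm NSP}(r,\theta,\lm)$, the following hold.
\begin{itemize}
\item[{\bf (i)}] The mapping $S$ is single-valued on $\YY\times\R_+$ and exact.
\item[{\bf (ii)}] $\|S(b,0)-S(b',0)\|\le L\|\Phi^\dagger(b-b')\|$ for all $b,b'\in\YY$.
\item[{\bf (iii)}] For all $b,b'\in\YY$ and $\mu,\mu'\ge0$,
\[
\|S(b,\mu)-S(b',\mu')\|\le L\|\Phi^\dagger\|\Big(\|b-b'\|+\lm\sqrt{8r}\,\|\Phi^\dagger\|\,|\mu-\mu'|\Big).
\]
\end{itemize}
In the block model, $L\le16\ve^{-3}\lm\sqrt{\log(8\lm)}$ in every dimension.
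\end{Theorem}
\begin{proof}
By Lemmas~\ref{Str} and~\ref{Rank}, the number $R$ is allowed in Proposition~\ref{Est}. The choice of $q$ gives $(2R/r)^{1/q}\le\exp(1)$ and $q-1\le\log(8R/r)$. Hence $4A\le11\sqrt{\log(8R/r)}$, which proves (i) and (ii). Part (iii) follows from Lemma~\ref{Red}. In the block model, $\log(8R/r)\le2\log(8\lm)$.
\end{proof}

For restricted isometries the logarithm disappears.

\begin{Theorem}[Dimension-free stability for restricted isometries]\label{RIP} Consider the block model. Suppose that all singular values of $\Phi$ lie in $[\sigma/\kappa,\sigma]$ and that, for an integer $\ell>450\kappa^2r$,
\begin{equation}\label{Iso}
\tfrac12\|u\|\le\|\Phi u\|\le\tfrac32\|u\|\quad\mbox{whenever}\quad\rank Ku\le\ell.
\end{equation}
Let $g$ be the stable regularizer with $\ve=\frac1{16}$, $q=2$, and $\lm=5\sigma$. Then $S$ is single-valued and exact, and
\[
\|S(b,\mu)-S(b',\mu')\|\le C\kappa^2\big(\|b-b'\|+\kappa\sqrt r\,|\mu-\mu'|\big)\quad\mbox{for all }b,b'\in\YY,\ \mu,\mu'\ge0,
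\]
where $C$ is an absolute constant.
\end{Theorem}
\begin{proof}
Note that $\sigma\ge\frac12$, so $\lm\ge1$. Given $w\in\XX$, write $w=w_1+w_2+\ldots$ as in Lemma~\ref{Mat}(iii), using a singular value decomposition block by block. By \eqref{Iso}, $\|w_1\|\le2\|\Phi w\|+3\sum_{i\ge2}\|w_i\|$. Hence
\[
\|w\|\le2\sigma\dist(w;\Ker\Phi)+4\|Kw\|_*/\sqrt\ell.
\]
As $\ell\ge400r$, this implies \eqref{Suff}, and so $\Phi$ satisfies ${\rm NSP}(r,\frac12,\lm)$.

Let $\zeta$ be an optimal decomposition of a solution, with $V\ne0$. Then $y=\Lambda^2w/t$ is orthogonal to $\Ker\Phi$. Lemma~\ref{Rank} with $j=\min\{\ell,\rank Kz\}$ gives
\[
j\le\|y\|\,\|\Phi^\dagger\Phi u\|\le5\sigma\sqrt{8r}\cdot\frac\kappa\sigma\cdot\frac32\sqrt j.
\]
Thus $j\le450\kappa^2r<\ell$, and therefore $\rank V\le\rank Kz=j$. Proposition~\ref{Est} applies with $R=450\kappa^2r$ and $A=30\kappa$. Since $\lm\|\Phi^\dagger\|\le5\kappa$, Lemma~\ref{Red} finishes the proof.
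\end{proof}

\begin{Corollary}[Gaussian measurements]\label{Gauss} There are absolute constants $c,C>0$ with the following property. Let $\Phi:\XX\to\R^m$ have independent centered Gaussian entries of variance $1/m$, where $m\le\frac14\dim\XX$. Suppose that either
\begin{itemize}
\item[{\bf (i)}] $\XX=\R^n$, $Kx={\rm Diag}(x)$, and $m\ge Cr\log({\rm e}n/r)$, or
\item[{\bf (ii)}] $\XX=\R^{n_1\times n_2}$, $K={\rm Id}$, and $m\ge Cr(n_1+n_2)$.
\end{itemize}
Let $g$ be the stable regularizer with $\ve=\frac1{16}$, $q=2$, and $\lm=\frac{35}4\sqrt{\dim\XX/m}$. With probability at least $1-4\exp(-cm)$, the mapping $S$ is single-valued and exact, and for all $b,b'\in\R^m$ and $\mu,\mu'\ge0$,
\[
\|S(b,\mu)-S(b',\mu')\|\le C\big(\|b-b'\|+\sqrt r\,|\mu-\mu'|\big).
\]
\end{Corollary}
\begin{proof}
With probability at least $1-2\exp(-s^2/2)$, the singular values of $\sqrt m\,\Phi$ are within $\sqrt m+s$ of $\sqrt{\dim\XX}$ \cite[Chapter~9]{FR13}. Taking $s=\frac14\sqrt{\dim\XX}$ gives $\sigma=\frac74\sqrt{\dim\XX/m}$ and $\kappa=7$. Condition \eqref{Iso} holds with probability at least $1-2\exp(-cm)$ once $m$ exceeds a constant multiple of $\ell\log({\rm e}n/\ell)$ in case (i) \cite[Chapter~9]{FR13}, or of $\ell(n_1+n_2)$ in case (ii) \cite[Theorem~2.3]{CP11}. Apply Theorem~\ref{RIP} with $\ell=22051r$.
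\end{proof}

\begin{Remark}[Recovery bounds] Exactness and Lipschitz continuity contain the usual recovery estimates. In Corollary~\ref{Gauss}, for any signal $x$, any noise $e$, and any $x_0$ with $\rank Kx_0\le r$,
\[
\|S(\Phi x+e,\mu)-x\|\le\|x-x_0\|+C\big(\|\Phi(x-x_0)+e\|+\sqrt r\mu\big).
\]
The choice $\mu=0$ is allowed, so the noise level need not be known. Our absolute constants are large, and we have not tried to reduce them. \hfill$\triangle$
\end{Remark}

\section{Optimality of the Lipschitz modulus}

Suppose that $\Phi$ satisfies ${\rm NSP}(r,\theta,\lm)$. If $\rank Kw\le2r$, then $\|Kw\|_*\le2\|Kw\|_{(r)}$, so $\theta\|w\|\le\lm\|\Phi^\dagger\Phi w\|$. As in \cite{CDPW22}, Kirszbraun's theorem then provides an exact decoder for this one operator that satisfies Theorem~\ref{Main}(ii) with the constant $\lm/\theta$. In the block model our constant is larger by a factor of order $\sqrt{\log\lm}$. We show that every convex regularizer loses this factor.

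\begin{Theorem}[Lower bound for all convex regularizers]\label{Lower} There are absolute constants $c,\lm_0>0$ such that the following holds in every block model with $\lm_0\le\lm\le\sqrt{n/r}$. Let $g:\XX\to\R$ be any convex function and let $L>0$. Suppose that, for every $\Phi$ satisfying ${\rm NSP}(r,\frac12,\lm)$, the mapping $S(\cdot,0)$ is single-valued and exact with
\[
\|S(b,0)-S(b',0)\|\le L\|\Phi^\dagger(b-b')\|\quad\mbox{for all }b,b'\in\YY.
\]
Then $L\ge c\lm\sqrt{\log\lm}$.
\end{Theorem}

The idea is that stability for all these operators forces the tangent function of $g$ at a sparse point to be, on average, strongly convex with respect to the $\ell_1$ norm. A dyadic tree in the unit ball of $\ell_1$ limits this convexity. The tree argument is classical in the theory of uniformly convex spaces \cite{P75}. The relation between a best approximation and the Hessian of the norm goes back to \cite{HK68}.

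We keep the assumptions of Theorem~\ref{Lower} and take $\lm_0$ sufficiently large. Identify $\R^n$ with the elements of $\XX$ whose blocks are diagonal. On this subspace $\|Kx\|_*=\|x\|_1$. Let $\mathcal A$ be the set of $r$-sparse vectors in $\R^n$ of norm at most $1/\sqrt r$. By convexity, $g$ attains its maximum over $\mathcal A$ at some $f$ with $\|f\|=1/\sqrt r$. Put $N=\lfloor r\lm^2/2\rfloor$. As $N+r\le n$, there is an $N$-dimensional coordinate subspace $\VV\subset\R^n$ whose coordinates avoid the support of $f$. Define
\[
G(u):=\|u\|_1+\sqrt r\|u\|.
\]
We call a pair $(u,a)\in\VV\times\R_{++}$ {\em feasible} if $\max\{\sqrt r\|u\|,a\}\le\frac1{10}\|u\|_1$.

\begin{Lemma}[The limit problem]\label{Limit} There is a sublinear function $h:\VV\to\R$ with $h\le G$ such that every feasible pair $(u,a)$ has the following properties.
\begin{itemize}
\item[{\bf (i)}] $h(u)\ge a$.
\item[{\bf (ii)}] There is a function $\bar s:\VV\to\R$ with Lipschitz constant $L\sqrt r/a$ such that $\bar s(x)$ minimizes $s\mapsto h(x+su)-as$ for every $x\in\VV$.
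\end{itemize}
\end{Lemma}
\begin{proof}
Let $(u,a)$ be feasible, put $w=u-af$, and let $\Phi$ be the orthogonal projection onto $w^\perp$. Then $\sqrt r\|w\|\le\frac15\|u\|_1$. Write any $x\in\XX$ as $x=sw+e$ with $e\perp w$. The nuclear norm dominates the $\ell_1$ norm of the diagonal, so $\|Kx\|_*\ge|s|\|u\|_1-\sqrt N\|e\|$. Hence
\[
\sqrt r\|x\|\le\tfrac15\|Kx\|_*+\big(\tfrac15\sqrt N+\sqrt r\big)\|e\|.
\]
For $\lm\ge5$ this gives \eqref{Suff}. So the assumptions of Theorem~\ref{Lower} apply to $\Phi$.

Feasible pairs exist when $N\ge100r$. We deduce that $g(f)>g(0)$. Otherwise $g$ would be constant on the convex hull of $\mathcal A$, which is a symmetric neighborhood of $0$ in $\R^n$. This would contradict $S(0,0)=\{0\}$.

Let $\varphi=g'(f;\cdot)$ be the directional derivative on $\R^n$. Then $\varphi(f)\ge g(f)-g(0)>0$. Define $\psi=\varphi'(f;\cdot)/\varphi(f)$. This function is sublinear, and it satisfies
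\[
\psi\le\varphi/\varphi(f)\qquad\mbox{and}\qquad\psi(x+sf)=\psi(x)+s\quad\mbox{for all }s\in\R.
\]
For $x\in\mathcal A$ we have $\varphi(x-f)\le g(x)-g(f)\le0$, and thus $\psi(x)=1+\psi(x-f)\le1$. Lemma~\ref{Mat}(iii) now gives $\psi\le G$. Let $h$ be the restriction of $\psi$ to $\VV$. Then $\psi(x+sw)=h(x+su)-as$ for $x\in\VV$.

For $\eta>0$,
\[
\varphi(f+\eta x)-\varphi(f)=\lim_{\alpha\downarrow0}\frac{g((1+\alpha)f+\alpha\eta x)-g((1+\alpha)f)}\alpha.
\]
Pointwise convergence of finite convex functions is locally uniform. By a diagonal argument, $\psi$ is therefore a locally uniform limit of functions
\[
\psi_k(x)=c_k\big[g(\alpha_kf+\eta_kx)-g(\alpha_kf)\big]\quad\mbox{with }c_k,\alpha_k,\eta_k>0.
\]
Exactness at $\alpha_kf$ gives $\psi_k(w)\ge0$, which proves (i).

For $x\in\VV$, let $s_k(x)$ be the unique minimizer of $s\mapsto\psi_k(x+sw)$. It is determined by
\[
\alpha_kf+\eta_k\big(x+s_k(x)w\big)=S\big(\Phi(\alpha_kf+\eta_kx),0\big).
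\]
Exactness gives $s_k(0)=0$. The component along $f$ of the Lipschitz estimate gives
\[
a\,|s_k(x)-s_k(x')|/\sqrt r\le L\|x-x'\|.
\]
A subsequence of $s_k$ thus converges locally uniformly, and its limit satisfies (ii).
\end{proof}

For $\nu>0$, let $h_\nu(x):=\min_{x'\in\VV}\{h(x')+\frac1{2\nu}\|x-x'\|^2\}$ be the Moreau envelope of $h$. Its gradient is Lipschitz continuous and takes values in $\partial h(0)$. Hence $|\la\nabla h_\nu(x),u\ra|\le G(u)$ for all $x,u\in\VV$.

\begin{Lemma}[A Hessian inequality]\label{Hess} Let $\nabla h_\nu$ be differentiable at $x$. Put $H=\nabla^2h_\nu(x)$, $y=\nabla h_\nu(x)$, and $\hat x=\prox_{\nu h}(x)$. Then $H\hat x=0$ and $\la y,\hat x\ra=h(\hat x)$. If $(u,a)$ is feasible and $\la y,u\ra=a$, then
\begin{equation}\label{HI}
\|Hu\|\le\frac{L\sqrt r}a\,\la u,Hu\ra.
\end{equation}
\end{Lemma}
\begin{proof}
We have $x=\hat x+\nu y$ and $y\in\partial h(\hat x)$. Since $h$ is sublinear, $\la y,\hat x\ra=h(\hat x)$ and $\nabla h_\nu(x+s\hat x)=y$ for $s>-1$. Thus $H\hat x=0$.

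The function $\chi(x')=\min_s\{h(x'+su)-as\}$ is finite and convex. Exchanging two minimizations shows that $s_\nu(x'):=\bar s(\prox_{\nu\chi}x')$ minimizes $s\mapsto h_\nu(x'+su)-as$. The function $s_\nu$ again has Lipschitz constant $L\sqrt r/a$.

If $\la u,Hu\ra=0$, then $Hu=0$ and \eqref{HI} holds. Otherwise $s=0$ is the only minimizer for $x'=x$, so $s_\nu(x)=0$. Stationarity at $x'=x+e$ then gives
\[
0=\big\la\nabla h_\nu(x+e+s_\nu(x+e)u)-y,u\big\ra=\la e,Hu\ra+s_\nu(x+e)\la u,Hu\ra+o(\|e\|).
\]
Letting $e\to0$ along $Hu$ proves \eqref{HI}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Lower}]
Put $\gamma=10^{-5}$. We may replace $L$ by $\max\{L,\lm/\gamma\}$. The assumptions are preserved, and the conclusion for this number implies the one for $L$ when $\lm_0$ is large. Then
\[
\delta:=\frac1{160L\sqrt r}\le\frac\gamma{\sqrt N}.
\]
Since $h$ is Lipschitz continuous, we can fix $\nu$ so small that $h-\gamma\le h_\nu\le h$ and $G(\prox_{\nu h}(x)-x)\le\gamma$ on all of $\VV$.

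For a set $I$ of coordinates of $\VV$, let $\xi_I$ be its indicator vector divided by $|I|$. Suppose that $|I|\le\gamma N$ and that $I$ is split into halves $I_+$ and $I_-$, each of size at least $r/\gamma^2$. Put $u_I=\frac12(\xi_{I_+}-\xi_{I_-})$, so that $\xi_I\pm u_I=\xi_{I_\pm}$. Fix a point $\xi$ on the segment between $\xi_{I_-}$ and $\xi_{I_+}$. Then
\[
\|u_I\|_1=\|\xi\|_1=1,\qquad\sqrt r\|u_I\|\le\gamma,\qquad\sqrt r\|\xi\|\le\gamma.
\]
Let $v$ be uniformly distributed on the cube $[-60/N,60/N]^N\subset\VV$, and put $x=\xi+v$. We always have $\sqrt r\|v\|\le60\gamma$ and $\sum_{i\in I}|v_i|\le60\gamma$. Hence $x$ and $\hat x=\prox_{\nu h}(x)$ both have $\ell_1$ norm at least $\frac12$ and Euclidean norm at most $62\gamma/\sqrt r$. Lemma~\ref{Limit}(i) gives
\begin{equation}\label{hlow}
h(x)\ge\tfrac1{10}\|x\|_1\qquad\mbox{and}\qquad h(\hat x)\ge\tfrac1{20}.
\end{equation}
The Hessian $H=\nabla^2h_\nu(x)$ exists almost surely. We denote its largest eigenvalue by $\|H\|$.

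{\bf Step 1.} We claim that, almost surely,
\begin{equation}\label{St1}
\la u_I,Hu_I\ra\ge\delta^2\|H\|.
\end{equation}
Let $e$ be a unit eigenvector for $\|H\|$ with $\la e,u_I\ra\ge0$, and put $u_0=u_I+\delta e$. Note that $\|\delta e\|_1\le\gamma$ and $\sqrt r\delta\le\gamma$. Choose $\beta\in\R$ such that $u=u_0+\beta\hat x$ satisfies $\la y,u\ra=\frac1{40}$, where $y=\nabla h_\nu(x)$. We have $|\la y,u_0\ra|\le G(u_0)\le1+3\gamma$ and $\la y,\hat x\ra\ge\frac1{20}$. Therefore $|\beta|\le30$.

The vector $u_I+\beta\xi$ has $\ell_1$ norm at least $\frac12$. This is seen on $I_+$ if $\beta\ge0$ and on $I_-$ if $\beta\le0$. Using only the coordinates in $I$ for the first estimate, we obtain
\[
\|u\|_1\ge\tfrac12-\gamma-30\cdot61\gamma\ge\tfrac14,\qquad\sqrt r\|u\|\le2\gamma+30\cdot62\gamma\le\tfrac1{40}.
\]
So the pair $(u,\frac1{40})$ is feasible. As $H\hat x=0$, inequality \eqref{HI} yields
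\[
\delta\|H\|\le\la e,Hu_0\ra\le\frac1{4\delta}\la u_0,Hu_0\ra\le\frac1{2\delta}\big(\la u_I,Hu_I\ra+\delta^2\|H\|\big).
\]
This is \eqref{St1}.

{\bf Step 2.} We claim that
\begin{equation}\label{St2}
\E\|H\|\ge N/1800.
\end{equation}
By convexity, \eqref{hlow}, and $\E\|v\|_1=30$,
\[
\E\la\nabla h_\nu(\xi+v),v\ra\ge\E h_\nu(\xi+v)-h_\nu(\xi)\ge\tfrac{29}{10}-\gamma-(1+\gamma)\ge1.
\]
Integration by parts in each coordinate shows that the left-hand side equals
\[
\sum_{i=1}^N\E\Big[\frac{(60/N)^2-v_i^2}2\,H_{ii}\Big]\le\frac{1800}N\,\E\|H\|.
\]
This proves \eqref{St2}.

{\bf Step 3.} Define $\bar h(\xi)=\E h_\nu(\xi+v)$. By \eqref{St1} and \eqref{St2}, the second derivative of $s\mapsto\bar h(\xi_I+su_I)$ is at least $\delta^2N/1800$ on $[-1,1]$. Hence
\[
\max\big\{\bar h(\xi_{I_+}),\bar h(\xi_{I_-})\big\}\ge\bar h(\xi_I)+\frac{\delta^2N}{3600}.
\]
Let $J=\lfloor\log_2(\gamma^3N/r)\rfloor$. Start from a set $I_0$ of size $2^Jr/\gamma^2$, and pass $J$ times to the half with the larger value of $\bar h$. The final set $I_J$ satisfies
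\[
\frac{J\delta^2N}{3600}\le\bar h(\xi_{I_J})-\bar h(\xi_{I_0})\le G(\xi_{I_J}-\xi_{I_0})\le3.
\]
For large $\lm_0$ we have $J\ge\log\lm$ and $N\ge r\lm^2/3$. By the definition of $\delta$, it follows that $L\ge c\lm\sqrt{\log\lm}$ with an absolute constant $c>0$.
\end{proof}

Theorem~\ref{Main} with $\theta=\frac12$ and Theorem~\ref{Lower} give matching bounds.

\begin{Corollary}[The optimal modulus]\label{Opt} Consider a block model with $\lm_0\le\lm\le\sqrt{n/r}$. The infimum of the constants $L$ for which some convex function satisfies the assumptions of Theorem~\ref{Lower} lies between two absolute multiples of $\lm\sqrt{\log\lm}$. The stable regularizer attains this order.
\end{Corollary}

\section{Conclusion}

Exact recovery and global Lipschitz stability are compatible within convex regularization. The norm \eqref{g} achieves both under the null space property, with a modulus of optimal order in the block model. For well-conditioned restricted isometries, the modulus is an absolute constant.

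Several questions remain. Our results concern the recovery of all signals of rank at most $r$. They do not cover matrix completion, where only incoherent matrices can be recovered. We do not know the best dependence of the modulus on $\theta$, or whether a regularizer with small numerical constants exists. It would also be interesting to construct stable versions of regularizers that are not of the form $\|Kx\|_*$.

\begin{thebibliography}{99}
\small

\bibitem{BCL94} K. Ball, E. A. Carlen, and E. H. Lieb: Sharp uniform convexity and smoothness inequalities for trace norms, {\em Invent. Math.}, {\bf 115}, 463--482, 1994.

\bibitem{BCW11} A. Belloni, V. Chernozhukov, and L. Wang: Square-root lasso: pivotal recovery of sparse signals via conic programming, {\em Biometrika}, {\bf 98}, 791--806, 2011.

\bibitem{BN01} A. Ben-Tal and A. Nemirovski: {\em Lectures on Modern Convex Optimization}, SIAM, Philadelphia, 2001.

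\bibitem{BBH23} A. Berk, S. Brugiapaglia, and T. Hoheisel: Lasso reloaded: a variational analysis perspective with applications to compressed sensing, {\em SIAM J. Math. Data Sci.}, {\bf 5}, 1102--1129, 2023.

\bibitem{BBH24} A. Berk, S. Brugiapaglia, and T. Hoheisel: Square root Lasso: well-posedness, Lipschitz stability, and the tuning trade-off, {\em SIAM J. Optim.}, {\bf 34}, 2609--2637, 2024.

\bibitem{B97} R. Bhatia: {\em Matrix Analysis}, Springer, New York, 1997.

\bibitem{CP11} E. J. Cand\`es and Y. Plan: Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, {\em IEEE Trans. Inform. Theory}, {\bf 57}, 2342--2359, 2011.

\bibitem{CDPW22} A. Cohen, R. DeVore, G. Petrova, and P. Wojtaszczyk: Optimal stable nonlinear approximation, {\em Found. Comput. Math.}, {\bf 22}, 607--648, 2022.

\bibitem{CHNS24} Y. Cui, T. Hoheisel, T. T. A. Nghia, and D. Sun: Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates, arXiv:2409.13118, 2024.

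\bibitem{FR13} S. Foucart and H. Rauhut: {\em A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, New York, 2013.

\bibitem{GTT18} J. Gotoh, A. Takeda, and K. Tono: DC formulations and algorithms for sparse optimization problems, {\em Math. Program.}, {\bf 169}, 141--176, 2018.

\bibitem{HK68} R. Holmes and B. Kripke: Smoothness of approximation, {\em Michigan Math. J.}, {\bf 15}, 225--248, 1968.

\bibitem{KKRT16} M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege: Stable low-rank matrix recovery via null space properties, {\em Inf. Inference}, {\bf 5}, 405--441, 2016.

\bibitem{N25} T. T. A. Nghia: Geometric characterizations of Lipschitz stability for convex optimization problems, {\em SIAM J. Optim.}, {\bf 35}, 2025.

\bibitem{NPVV26} T. T. A. Nghia, H. N. Pham, N. V. Vo, and K. V. H. Vu: Isolated calmness of regularized linear inverse problems, arXiv:2609.06238, 2026.

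\bibitem{O07} A. B. Owen: A robust hybrid of lasso and ridge regression, {\em Contemp. Math.}, {\bf 443}, 59--72, 2007.

\bibitem{OH10} S. Oymak and B. Hassibi: New null space results and recovery thresholds for matrix rank minimization, arXiv:1011.6326, 2010.

\bibitem{P75} G. Pisier: Martingales with values in uniformly convex spaces, {\em Israel J. Math.}, {\bf 20}, 326--350, 1975.

\bibitem{RW98} R. T. Rockafellar and R. J-B. Wets: {\em Variational Analysis}, Springer, Berlin, 1998.

\bibitem{SHN26} L. Smulansky, T. Hoheisel, and T. T. A. Nghia: Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations, arXiv:2606.00526, 2026.

\bibitem{YYZ26} P. Yang, W. Yao, and J. Zhang: A composite representation theorem for solution mappings in regularized composite optimization with applications to Hausdorff Lipschitz stability, arXiv:2610.17105, 2026.

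\bibitem{ZH08} C.-H. Zhang and J. Huang: The sparsity and bias of the Lasso selection in high-dimensional linear regression, {\em Ann. Statist.}, {\bf 36}, 1567--1594, 2008.

\end{thebibliography}
\end{document}
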